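# The Cost of Decentralized Bidding on Pages with Many Ads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher can fill guaranteed contracts by bidding for them on an exchange, randomizing the bids so that each contract receives a prescribed mix of cheap and expensive impressions. Ghosh, McAfee, Papineni and Vassilvitskii showed that with one ad slot the contracts need no coordination: independent bids do as well as correlated ones. We ask how much coordination is needed when a page carries several ads. We assume that the sets of contracts that fit on the page form a matroid of rank at most $k$, that the slots of a page view share one spot price, and that the desired allocation is continuous in this price.

Independent bids can always deliver a $(1+o(1))\sqrt{\ln k/k}$ fraction of an allocation achievable by correlated bids, at all prices simultaneously, and this is optimal in the worst case. If the contracts observe a shared random signal with $T$ values, the optimal fraction is $\Theta\big(\tau^{-1}(\ln k/k)^{1/(2\tau)}\big)$, where $\tau=\min\{T,\lceil\ln k\rceil\}$ and the constants are absolute. One of our constructions also shows that the optimal competitive ratio of non-adaptive thresholds in the prophet inequality for general matroids of rank $k$ is $\Theta(\log k)$. This removes a $\log\log$ factor from the previous lower bound.

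## 1 Introduction

Most web pages show more than one display ad, and the ads on a page compete for space. One creative fits only the banner, another fits the banner or the sidebar, and a third fits any slot in the feed. A publisher who has sold guaranteed contracts must fill them from these slots, each of which could also be sold on the spot market.

Ghosh, McAfee, Papineni and Vassilvitskii [6] proposed that the publisher bid on the exchange for each contract. Since the price of an impression reflects its quality, a contract should win a prescribed share of the impressions at every price, and this calls for random bids. The bids may be drawn jointly, or each contract may draw its own. For a single slot, they proved that this choice is immaterial: non-increasing shares that sum to at most one can be implemented by independent bids. Each contract can therefore be run by a separate bidding agent that never talks to the others.

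What becomes of this theorem on a page with several slots? If the agents must coordinate, how much coordination do they need?

**Measuring the loss.** We ask for the largest $\gamma$ such that every contract can be given $\gamma$ times its prescribed share at every price. Such scaling preserves the price mix of each contract, and hence its average price per impression. Thus $1/\gamma$ is the factor by which traffic must grow to honor the same contracts at the same quality.

**Measuring coordination.** Before each auction, all agents observe a common random signal with $T$ possible values, such as a few bits of a random request identifier. Given the signal, they bid independently. The case $T=1$ is the decentralized bidding of [6].

### 1.1 Our Contributions

We model the page by a matroid on the contracts, with one spot price per page view. Let $\gamma_T(k)$ be the best fraction that can be guaranteed over all matroids of rank at most $k$, with any number of contracts, and all continuous allocations that correlated bids can implement.

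The single-slot theorem fails already with two slots, since $\gamma_1(2)\le 0.81$. For large $k$ we find the exact asymptotics (Theorem 1):
$$\gamma_1(k)=(1+o(1))\sqrt{\frac{\ln k}{k}}.$$
We then determine the whole trade-off with shared randomness, up to absolute constants (Theorem 2):
$$\gamma_T(k)=\Theta\left(\frac1\tau\Big(\frac{\ln k}{k}\Big)^{1/(2\tau)}\right),\qquad \tau=\min\{T,\lceil \ln k\rceil\}.$$
One shared bit raises the fraction from roughly $k^{-1/2}$ to roughly $k^{-1/4}$, and about $\log\log k$ bits raise it to order $1/\log k$. Further bits gain only a constant factor, unless their number is allowed to depend on the number of contracts.

The hard instances for general $T$ are matroids of real vectors. For each fixed $T$, pages on which each contract fits a given subset of the slots already force the same order in $k$. The impossibility results also hold if we drop the prescribed price mix and keep only a demand and a spending limit for each contract.

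Finally, we obtain an $\Omega(\log n)$ lower bound for non-adaptive prophet inequalities on general matroids with $n$ elements, which is tight (Theorem 3).

**Organization.** Section 2 sets up the model and treats fully independent bids. Section 3 adds the shared signal, giving first a bidding strategy and then the matching hard instances. Section 4 contains the application to prophet inequalities. The appendices give the two refinements of the impossibility results.

#### 1.1.1 Related Work

The closest result is the single-slot theorem of [6], whose construction is a counterpart of Tsiatis's representation of dependent competing risks by independent ones [11]. For matroids, Dughmi, Kempe and Qiang [4] show that independent random scores implement any feasible vector of winning probabilities. In our terms, decentralization is free when the price is known in advance. The loss studied here arises because one bid distribution must serve all prices.

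A second line of work concerns online selection. Our bid distributions compensate for the probability of being crowded out. They are a continuous analogue of the non-adaptive contention resolution scheme studied by Jiang [8, 9], who obtains tight constants for laminar matroids and shows that the scheme has no constant guarantee for graphic matroids. The idea of repeatedly setting aside elements that are often spanned comes from the chain decomposition of Feldman, Svensson and Zenklusen [5]. Our exponent $1/(2T)$ rests on a bound on the rank of these elements that is quadratic in the sampling rate (Lemma 2). Our first hard instance is a variant of the hat graph of Babaioff, Immorlica and Kleinberg [1].

For the matroid prophet inequality, adaptive thresholds achieve ratio 2 [10]. For non-adaptive thresholds [2], the $O(\log k)$ upper bound goes back to the posted prices of Chawla, Hartline, Malec and Sivan [3]. The best lower bound we know of is $\Omega(\log n/\log\log n)$, for gammoids, due to Feldman, Svensson and Zenklusen [5]; see the recent accounts in [8, 9].

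## 2 Independent bids

There is a set $E$ of $m$ contracts. The sets that can appear together on the page are the independent sets of a loopless matroid $M$, with rank function $r$, closure $\operatorname{cl}$, and $r(E)\le k$. The basic example is a *slot page*, where each contract fits some of $k$ slots and a set is independent if it can be matched to distinct slots. Let $P(M)$ be the convex hull of the indicator vectors of independent sets. Every $x\in P(M)$ satisfies $x(S):=\sum_{j\in S}x_j\le r(S)$ for all $S\subseteq E$.

Each page view has a price $p\ge0$, at which the spot market will buy any of its slots. The contracts submit bids $b_j\ge0$ without seeing $p$. Let $R(p)=\{j:b_j>p\}$. The exchange maximizes surplus by scanning $R(p)$ in decreasing order of bids, with ties broken in a fixed order, and accepting each contract that preserves independence. If $W$ denotes the winners at price zero, then the winners at price $p$ are $W\cap R(p)$, and they form a basis of $R(p)$. The bids *implement* the allocation
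$$a_j(p)=\Pr[j\in W,\ b_j>p].$$

Call an allocation *admissible* if each $a_j$ is continuous, non-increasing and tends to zero, and $a(0)\in P(M)$. Call it *$T$-implementable* if it is implemented by bids that are conditionally independent given a signal $\sigma\in\{1,\dots,T\}$. The signal may have any distribution $(\pi_\sigma)$.

**Proposition 1.** *A continuous allocation is implemented by some joint distribution of bids if and only if it is admissible. In that case it is $(m+1)$-implementable.*

*Proof.* Necessity is immediate from the definition of $a_j$. Conversely, by Carathéodory's theorem there is a random independent set $I$ with marginals $a(0)$ that takes at most $m+1$ values. Use $I$ as the signal. Each $j\in I$ bids with $\Pr[b_j>p]=a_j(p)/a_j(0)$, and the others bid zero. Every positive bid wins at price zero, so this implements $a$. ∎

We say that $\gamma\in[0,1]$ is *attainable* for $(T,k)$ if $\gamma a$ is $T$-implementable for every matroid of rank at most $k$ and every admissible $a$. Any smaller nonnegative number is then attainable too, since admissible allocations can be scaled down. Let $\gamma_T(k)$ be the supremum of the attainable numbers. In the rest of this section $T=1$.

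### 2.1 Randomized bidding strategies

For $h\in\mathbf R_+^E$, let $S(h)$ contain each $j$ independently with probability $1-e^{-h_j}$, and put
$$v_j(h)=\Pr[j\notin\operatorname{cl}S(h)].$$
This function is smooth, positive, and non-increasing in each coordinate. We construct the bid distributions from high prices downwards, inflating the bidding rate of contract $j$ by $1/v_j$. The next lemma gives a condition under which the construction reaches price zero. It allows an exceptional set $B$ of contracts whose rates may be inflated heavily.

**Lemma 1.** *Let $a$ be admissible, $x=a(0)$, $\theta,\lambda>0$, $B\subseteq E$ and $\beta=\theta x(B)$. Suppose that*
$$v_j(\lambda x)-\beta>\theta/\lambda\quad(j\notin B),\qquad v_j(\lambda x)-\beta>0\quad(j\in B).$$
*Then $\theta a$ is 1-implementable.*

*Proof.* Let $A(p)=\theta\sum_j a_j(p)$. Since all $a_j$ are continuous and non-increasing, we can write $\theta a_j(p)=\alpha_j(A(p))$, where $\alpha_j$ is non-decreasing and 1-Lipschitz on $[0,A(0)]$ and $\alpha_j(0)=0$. Consider the system
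$$h_j'(u)=\frac{\alpha_j'(u)}{v_j(h(u))},\qquad h(0)=0. \tag{1}$$
Each $\alpha_j'$ is bounded and measurable, and each $1/v_j$ is locally Lipschitz. So (1) has a unique absolutely continuous local solution, which extends to $[0,A(0)]$ provided it stays bounded.

Suppose that the solution exists on $[0,u_1]$, and write $u(p)=\min\{A(p),u_1\}$. Draw independent bids with
$$\Pr[b_j>p]=1-e^{-h_j(u(p))}\qquad(p\ge 0). \tag{2}$$
Positive bids tie with probability zero. A bid $p>0$ by $j$ wins at price zero when the other contracts bidding above $p$ do not span $j$. This has probability $e^{h_j}v_j(h)$, evaluated at $u(p)$. Hence
$$\Pr[j\in W,\ b_j>p]=\int_0^{u(p)}e^{h_j}v_j(h)\cdot e^{-h_j}h_j'\,du=\alpha_j(u(p)). \tag{3}$$
For $u_1=A(0)$ this equals $\theta a_j(p)$. It remains to bound $h$.

Call $u_1$ *good* if $h_j(u_1)\le\lambda x_j$ for all $j\notin B$. For a good $u_1$, consider the bids (2), under which $R(0)$ is distributed as $S(h(u_1))$. By (3), $W$ meets $B$ with probability at most $\beta$. When it does not, $\operatorname{cl}R(0)=\operatorname{cl}W=\operatorname{cl}(R(0)\setminus B)$. Moreover, $R(0)\setminus B$ is stochastically dominated by $S(\lambda x)$. Therefore
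$$v_j(h(u_1))\ge v_j(\lambda x)-\beta\qquad\text{for all }j.$$
If all points of $[0,u]$ are good, (1) now gives $h_j(u)\le\theta x_j/(v_j(\lambda x)-\beta)$ for all $j$. For $j\notin B$ with $x_j>0$, this is strictly less than $\lambda x_j$. If $x_j=0$, then $h_j$ vanishes identically. By continuity every point of the domain is good, and $h$ is bounded. ∎

For one slot, $v_j(h(u))=1-u$ along the solution, and (1) reduces to the construction in [6].

### 2.2 Contracts that are crowded out

To apply Lemma 1 we need two facts: the contracts that are often spanned have small rank, and no contract is spanned too often. Fix $x\in P(M)$. Let each $j$ arrive at an independent exponential time of rate $x_j$, and let $S_u$ be the set that has arrived by time $u$. Then $S_u$ is distributed as $S(ux)$ and $\mathbf E|S_u|\le uk$. For any set function $\phi$,
$$\frac{d}{du}\mathbf E\,\phi(S_u)=\mathbf E\sum_i x_i\big(\phi(S_u+i)-\phi(S_u)\big). \tag{4}$$

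**Lemma 2.** *Let $0<\lambda<\delta<1$ and $B=\{j:v_j(\lambda x)\le1-\delta\}$. Then*
$$r(B)\le\frac{\lambda^2k}{2(\delta-\lambda)}.$$

*Proof.* Let $I$ be a basis of $B$, and put $\phi(S)=r(S)+|I|-r(S\cup I)$. Adding $i$ to $S$ increases $\phi$ by one if $i\in\operatorname{cl}(S\cup I)\setminus\operatorname{cl}S$, and leaves it unchanged otherwise. Since $x(\operatorname{cl}(S\cup I))\le|S|+|I|$, the derivative in (4) is at most $uk+|I|$. As $\phi(\emptyset)=0$, we obtain
$$\mathbf E\,\phi(S_\lambda)\le\lambda^2k/2+\lambda|I|.$$
On the other hand, $r(S\cup I)\le r(S)+|I\setminus\operatorname{cl}S|$, so $\phi(S)\ge|I\cap\operatorname{cl}S|$. Thus $\mathbf E\,\phi(S_\lambda)\ge\delta|I|$, and the claim follows. ∎

**Lemma 3.** *For every $j$ and $\lambda\ge0$, $\ v_j(\lambda x)\ge\exp(-\lambda-\lambda^2k/2)$.*

*Proof.* Let $\phi(S)$ be the indicator that $j\notin\operatorname{cl}S$. By the exchange property, adding $i$ changes $\phi$ only if $\phi(S)=1$ and $i\in\operatorname{cl}(S+j)$. Since $x(\operatorname{cl}(S+j))\le|S|+1$, equation (4) gives
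$$\frac d{du}\mathbf E\,\phi(S_u)\ge-\mathbf E\big[\phi(S_u)(|S_u|+1)\big]\ge-(uk+1)\,\mathbf E\,\phi(S_u).$$
The last step is Harris's inequality [7]: a non-increasing and a non-decreasing function of independent bits have nonpositive covariance. Integrating from $0$ to $\lambda$ proves the lemma. ∎

### 2.3 The optimal fraction

**Theorem 1.** *As $k\to\infty$, $\ \gamma_1(k)=(1+o(1))\sqrt{\ln k/k}$. Also $\gamma_1(2)\le0.81$. Both upper bounds hold for slot pages.*

*Proof.* For the lower bound, fix $\delta\in(0,1/4)$ and set
$$\lambda=(1-\delta)\sqrt{\ln k/k},\qquad\theta=(1-2\delta)\lambda.$$
Given an admissible $a$, let $x=a(0)$ and take $B$ as in Lemma 2. Then $r(B)=O_\delta(\ln k)$, so $\beta=\theta x(B)=O_\delta(k^{-1/2}\ln^{3/2}k)$. Let $k$ be large in terms of $\delta$. For $j\notin B$ we have $v_j(\lambda x)-\beta>1-2\delta=\theta/\lambda$. For $j\in B$, Lemma 3 gives
$$v_j(\lambda x)\ge e^{-1}k^{-(1-\delta)^2/2}>\beta.$$
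By Lemma 1, $\theta$ is attainable. Now let $\delta\to0$.

For the upper bound, take slots $0,\dots,k-1$. A special contract fits only slot 0 and has $a_j(p)=(1-p)^+$. For each $c\ge1$ there is a class of $K$ contracts that fit slots $c$ and $0$, each with $a_j(p)=K^{-1}\min\{1,(2-p)^+\}$. This allocation is admissible, because the special contract fits together with any one member of each class.

Suppose that independent bids implement $\gamma a$. Each class member bids above 1 with probability at least $\gamma/K$. The special contract wins with a bid in $(0,1]$ with probability $\gamma$, but it cannot do so if two members of one class bid above 1. Hence $\gamma\le\Pr[\mathrm{Bin}(K,\gamma/K)\le1]^{k-1}$. Letting $K\to\infty$, every attainable $\gamma$ satisfies
$$\gamma\le\big((1+\gamma)e^{-\gamma}\big)^{k-1}.$$
This fails for $k=2$ and $\gamma=0.81$. It also fails for $\gamma=(1+\delta)\sqrt{\ln k/k}$ and large $k$, when the right side is $k^{-(1+\delta)^2/2+o(1)}$. ∎

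## 3 Shared signals

We now let the contracts observe a signal with $T$ values. Throughout this section, $\tau=\min\{T,\lceil\ln k\rceil\}$.

### 3.1 Taking turns

We divide the contracts into $\tau$ groups and let the signal decide which group bids.

**Proposition 2.** *There is an absolute constant $c>0$ such that $\gamma_T(k)\ge\frac c\tau(\ln k/k)^{1/(2\tau)}$ for all $T\ge1$ and $k\ge3$.*

*Proof.* By Theorem 1, $\gamma_1(\lfloor\theta^{-2}\ln(1/\theta)\rfloor)=(\sqrt2+o(1))\theta$ as $\theta\to0$. So we can choose $c\le1/8$ such that every positive $\theta\le c$ is attainable without a signal when the rank is at most $\theta^{-2}\ln(1/\theta)$. Put $\theta=c(\ln k/k)^{1/(2\tau)}$.

Let $a$ be admissible and $x=a(0)$. Lemma 2, with $\lambda=2\theta$ and $\delta=1/2$, gives a set $B$ with $r(B)\le8\theta^2k$. Outside $B$ we have $v_j(\lambda x)>1/2=\theta/\lambda$, and deleting $B$ only increases these probabilities. Apply Lemma 1 to the restriction of $M$ to $E\setminus B$, with no exceptional set. It shows that the contracts in $E\setminus B$, bidding alone, can implement their part of $\theta a$. They form the first group.

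Repeat the step inside $B$. After $\tau-1$ steps, the remaining contracts have rank at most
$$(8\theta^2)^{\tau-1}k=\frac{(8c^2)^\tau\ln k}{8\theta^2}\le\frac{\ln k}{4\tau\theta^2}\le\frac{\ln(1/\theta)}{\theta^2},$$
where the last inequality uses $\ln k\le\sqrt k$. By the choice of $c$, they too can implement their part of $\theta a$. They form the last group. A uniformly random choice of group implements $\theta a/\tau$. ∎

A general strategy has more freedom. It may give the signal values unequal probabilities, and it may serve each contract under many values. We show next that this gains only a constant factor in the worst case.

### 3.2 Layered pages

Our two hard instances have a common frame. Let $k$ be large, and put
$$L=\lceil\ln k\rceil,\qquad N=\lfloor\log_2(k/L)\rfloor,\qquad n_i=2^iL.$$
The contracts form layers $E_0,\dots,E_{N-1}$. Layer $i$ consists of $n_i$ classes of $K$ contracts each.

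Each class $c$ has its own coordinate vector $e_c$ in a real vector space. Let $V_i$ be the span of the $e_c$ in layers $0,\dots,i$, with $V_i=\{0\}$ for $i<0$. For $0\le i<N$ we have $\dim V_i<2n_i\le k$. Each contract of a class $c$ in layer $i$ will be assigned a vector in $e_c+V_{i-1}$, and independence will mean linear independence. Choosing one contract from each class gives a basis. Therefore
$$a_j(p)=K^{-1}\min\{1,(i+1-p)^+\}\qquad(j\in E_i) \tag{5}$$
is admissible.

The contract vectors will be built from *generic* vectors, each lying in a prescribed subspace $V_l$. By this we mean that the coordinates of all these vectors, within their prescribed subspaces, are algebraically independent over $\mathbf Q$.

Let $W_i=\{j\in W\cap E_i:\ i<b_j\le i+1\}$, and for $j\in E_i$ let $w_j^\sigma=\Pr[j\in W_i\mid\sigma]$. If the bids implement $\gamma a$, then
$$\sum_\sigma\pi_\sigma w_j^\sigma\ge\gamma/K\qquad\text{for all }j. \tag{6}$$
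This is the only consequence of implementation that we use.

Now fix independent bids, for instance by conditioning on $\sigma$. Say that layer $i$ is *blocked* if $V_i\subseteq\operatorname{span}R(i+1)$ with probability at least $1-k^{-2}$. The set $W_i$ is empty on this event, and always $|W_i|\le2n_i$. So a blocked layer satisfies
$$\mathbf E|W_i|\le2n_i/k^2. \tag{7}$$
We write $\ell$ for the lowest layer that is not blocked, with $\ell=N$ if there is none.

**Lemma 4.** *Let $0\le l<i$. Consider a family of independent events, called collisions, each associated with its own generic vector of $V_l$. Suppose that when the collision associated with $g$ occurs, $\operatorname{span}R(i)$ contains a vector $g+g'$, where $g'\in V_l$ is a rational combination of generic vectors not associated with any of these collisions. If the expected number of collisions is at least $16n_l$, then layers $0,\dots,l$ are blocked.*

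*Proof.* By the Chernoff bound, at least $8n_l\ge\dim V_l$ collisions occur, except with probability at most $e^{-2n_l}\le k^{-2}$. Take $\dim V_l$ of the resulting vectors $g+g'$. Their determinant in $V_l$ is a rational polynomial in the generic coordinates. It is not the zero polynomial, since setting the unassociated vectors to zero leaves the determinant of a matrix of distinct variables. So these vectors span $V_l$. Finally, for $l'\le l$ we have $V_{l'}\subseteq V_l$ and $R(i)\subseteq R(l'+1)$. ∎

In both constructions, serving a layer at a high rate blocks the layers a short distance below it. Serving it at a lower rate still blocks the layers further down. One signal value can therefore do useful work only on a window of layers starting at $\ell$.

### 3.3 Many signal values

Let $\Delta_s=10s^2+4$ for $s\ge1$. For each class $c$ in layer $i$, take generic vectors $g_{c,s}\in V_{i-\Delta_s}$; these are zero when $\Delta_s>i$. The contracts of the class are the points
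$$e_c+\sum_{s\ge1}\xi^s g_{c,s},\qquad\xi=1,\dots,K.$$
We call this the *curve instance*.

**Lemma 5.** *In the curve instance with independent bids, let $U$ be any random subset of $\bigcup_iW_i$ such that $\Pr[j\in U]\le1/k$ for all $j$. Then*
$$\sum_{i=0}^{N-1}\frac{\mathbf E|U\cap E_i|}{n_i}\le80.$$

*Proof.* Let $z_i$ be the $i$-th term, so $z_i\le2$. We claim that, for every integer $t\ge1$,
$$i\ge\ell+\Delta_t\quad\Longrightarrow\quad z_i<2^{-t}. \tag{8}$$
Suppose instead that $i\ge\ell+\Delta_t$ and $z_i\ge2^{-t}$. For each class $c$ in layer $i$, let $y_c=\min\{1,\mathbf E|U\cap c|\}$, and let $\bar y$ be the average of these numbers.

The set $U$ is independent, and it meets $c$ with probability at most $y_c$. Modulo $V_{i-\Delta_t}$, each class of layer $i$ spans at most $t$ dimensions. Hence $z_i\le t\bar y+2^{1-\Delta_t}\le t\bar y+2^{-t-1}$. Using $t(t+1)\le2^{2t-1}$, we get
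$$\frac{\bar y}{t+1}\ge\frac{2^{-t-1}}{t(t+1)}\ge2^{-3t}.$$

Give contract $j$ the weight $\Pr[j\in U]$, which is at most $\Pr[j\in R(i)]$. Split class $c$ into $t+1$ parts by repeatedly adding a contract to the lightest part. Every part then has weight at least $q_c=(y_c/(t+1)-1/k)^+$, so it meets $R(i)$ with probability at least $1-e^{-q_c}\ge q_c/2$. Say that $c$ has a collision if all its parts meet $R(i)$. These events are independent across classes.

Since $\Delta_t\le i<N$, we have $1/k\le2^{-3t-1}$. By Jensen's inequality, the expected number of collisions is at least
$$n_i\big(2^{-3t-2}\big)^{t+1}\ge n_i2^{-10t^2}=16\,n_{i-\Delta_t}.$$
A collision puts $t+1$ points of the curve, with distinct values of $\xi$, into $R(i)$. Their $t$-th divided difference is $g_{c,t}$ plus a rational combination of the $g_{c,s}$ with $s>t$. By Lemma 4, layer $\ell\le i-\Delta_t$ is blocked. This contradiction proves (8).

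By (7), the layers below $\ell$ contribute at most $2N/k^2\le1$. Therefore
$$\sum_iz_i\le1+2\Delta_1+\sum_{t\ge1}(\Delta_{t+1}-\Delta_t)2^{-t}=1+28+50<80. \qquad∎$$

**Proposition 3.** *For all sufficiently large $k$ and every $T$, $\ \gamma_T(k)\le160/N$.*

*Proof.* Take the curve instance with $K=2Tk^2$, and suppose that (6) holds. Let $J$ be the set of contracts with $w_j^\sigma\le1/k$ for every $\sigma$. Since $\sum_jw_j^\sigma\le k$, at most $Tk^2$ contracts lie outside $J$. Thus $J$ contains at least half of every layer, and (6) gives $\mathbf E|W_i\cap J|\ge\gamma n_i/2$. Apply Lemma 5 to $U=J\cap\bigcup_iW_i$ conditionally on each $\sigma$, and average. This yields $\gamma N/2\le80$. ∎

### 3.4 Few signal values

When $T$ is small, the bidding rates are low and collisions of three or more contracts are rare. We need collisions of just two contracts that reach many different depths. For this we arrange each class as a binary tree.

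**Proposition 4.** *Let $k$ be sufficiently large. If $\gamma$ is attainable for $(T,k)$ and $1/k\le\gamma\le1/T$, then $T\gamma\le2^{23}(\ln k/k)^{1/(2T)}$.*

*Proof.* Put $\theta=T\gamma\le1$, $\ D=\lceil\log_2\theta^{-2}\rceil+8$, and $K=2^N$. The contracts of a class $c$ in layer $i$ are indexed by strings $\omega\in\{0,1\}^N$. For each binary string $u$ of length $s<N$, take a generic vector $g_{c,u}\in V_{i-D-4s}$. Contract $\omega$ has the vector
$$e_c+\sum_{s=0}^{N-1}\omega_{s+1}\,g_{c,\omega_1\cdots\omega_s}.$$
Say that there is a collision at $(c,u)$ if $R(i)$ contains a contract of $c$ with prefix $u1$ and one with prefix $u0$. The difference of their vectors is $g_{c,u}$ plus an integer combination of generic vectors with longer strings. Given the signal, the collisions in layer $i$ with a fixed length $|u|=s$ depend on disjoint sets of bids, so they are independent. Lemma 4 applies to them with $l=i-D-4s$, whenever this is nonnegative.

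Suppose that (6) holds. Define
$$z_j^\sigma=\min\{1,\ \pi_\sigma w_j^\sigma K/\gamma\},$$
the portion of the requirement of $j$ that is met under $\sigma$. Let $\bar z_i^\sigma$ be its average over $E_i$. By (6), $\sum_\sigma z_j^\sigma\ge1$ for every $j$, so
$$\sum_\sigma\sum_i\bar z_i^\sigma\ge N. \tag{9}$$

Fix $\sigma$ with $\pi_\sigma>0$, condition on it, and drop the superscript. Put $\rho=\max\{1,T\pi_\sigma\}$. Each $j\in E_i$ belongs to $R(i)$ with probability at least $w_j\ge\theta z_j/(\rho K)$. We claim that, for every integer $t\ge1$,
$$i\ge\ell+D+8t\quad\Longrightarrow\quad\bar z_i<\rho\,2^{-t}. \tag{10}$$

Suppose that this fails for some $i$ and $t$; note that $2t+1\le N$. For a class $c$ in layer $i$, let $Z_{c,u}$ be the sum of $z_j/K$ over the contracts of $c$ with prefix $u$. Then $Z_{c,u}\le2^{-|u|}$. For each length $s$, the $n_i2^s$ numbers $Z_{c,u}$ with $|u|=s$ sum to $n_i\bar z_i$. Let $Q_s$ be the sum of their squares. By Cauchy–Schwarz, and since $\bar z_i\ge2^{-t}$,
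$$Q_t\ge2^{-t}n_i\bar z_i^2,\qquad Q_{2t+1}\le2^{-2t-1}n_i\bar z_i\le2^{-t-1}n_i\bar z_i^2.$$
Now $Q_s-Q_{s+1}=2\sum_{c,|u|=s}Z_{c,u0}Z_{c,u1}$. So some $s\in\{t,\dots,2t\}$ satisfies
$$\sum_{c,\,|u|=s}Z_{c,u0}Z_{c,u1}\ge\frac{2^{-t-2}n_i\bar z_i^2}{t+1}\ge2^{-2t-2}n_i\bar z_i^2.$$

The contracts of $c$ with prefix $u$ meet $R(i)$ with probability at least $1-e^{-\theta Z_{c,u}/\rho}\ge\theta Z_{c,u}/(2\rho)$. The expected number of collisions at length $s$ is therefore at least
$$\Big(\frac{\theta}{2\rho}\Big)^2 2^{-2t-2}n_i\bar z_i^2\ \ge\ \theta^22^{-4t-4}n_i\ \ge\ 16\cdot2^{-D-4s}n_i\ =\ 16\,n_{i-D-4s}.$$
Since $\ell\le i-D-8t\le i-D-4s$, Lemma 4 says that layer $\ell$ is blocked. This contradiction proves (10).

We can now bound the work done under $\sigma$. By (7) and $\gamma\ge1/k$, each layer below $\ell$ has $\bar z_i\le2\pi_\sigma/k$, so these layers contribute at most $2\pi_\sigma$ in total. The next $D+8\lceil\rho\rceil$ layers contribute at most one each. By (10), the remaining layers contribute at most $8\sum_{t\ge\lceil\rho\rceil}\rho2^{-t}\le8$. Thus
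$$\sum_i\bar z_i^\sigma\le2\pi_\sigma+D+8\rho+16.$$
The numbers $\rho$ sum to at most $2T$ over the signal values. Hence (9) gives
$$N\le T(D+34)\le T(\log_2\theta^{-2}+43).$$
As $N\ge\log_2(k/\ln k)-2$, we conclude that $\theta^2\le2^{45}(\ln k/k)^{1/T}$. ∎

Together, these propositions determine the trade-off.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $k\ge3$ and $T\ge1$, with $\tau=\min\{T,\lceil\ln k\rceil\}$,*
$$\frac c\tau\Big(\frac{\ln k}k\Big)^{1/(2\tau)}\le\gamma_T(k)\le\frac C\tau\Big(\frac{\ln k}k\Big)^{1/(2\tau)}.$$

*Proof.* The lower bound is Proposition 2. For the upper bound we may assume that $k$ is large, since $\gamma_T(k)\le1$. If $T\ge\lceil\ln k\rceil$, then $(\ln k/k)^{1/(2\tau)}\ge e^{-1/2}$, and Proposition 3 suffices.

Otherwise $\tau=T$. Let $\gamma$ be attainable, and put $\gamma'=\min\{\gamma,1/T\}$. Proposition 3 gives $\gamma=O(1/T)$, so $\gamma=O(\gamma')$. If $\gamma'\ge1/k$, apply Proposition 4 to $\gamma'$. If $\gamma'<1/k$, then $T\gamma'\le k^{-1/2}\le(\ln k/k)^{1/(2T)}$. ∎

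## 4 Non-adaptive prophet inequalities

In the matroid prophet inequality, items with independent nonnegative values $X_j$ of finite mean arrive in a fixed order. A *non-adaptive* rule chooses a threshold for each item in advance, possibly at random, knowing the distributions and the order. It accepts every item that meets its threshold and preserves independence. The benchmark $\mathrm{OPT}$ is the expected maximum value of an independent set. Items that meet their thresholds behave like independent bids, so Lemma 5 applies.

**Theorem 3.** *For every sufficiently large $k$, there is an instance on a real-representable matroid of rank at most $k$, with at most $k^2$ items, on which every non-adaptive rule earns $O(\mathrm{OPT}/\log k)$. Consequently, the optimal non-adaptive ratio for general matroids is $\Theta(\log k)$ in terms of the rank $k$, and $\Theta(\log n)$ in terms of the number of items $n$.*

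*Proof.* Take the curve instance with $K=k$. An item of layer $i$ has value $1/n_i$ with probability $1/k$, and value zero otherwise. The layers arrive from highest to lowest. Choosing one item of positive value from each class that has one shows that $\mathrm{OPT}\ge(1-1/e)N$.

Condition on the thresholds and on any tie-breaking coins. Let an item of layer $i$ bid $i+1$ if it meets its threshold, and zero otherwise. Break ties between bids by arrival order. These bids are independent, and the accepted set is $\bigcup_iW_i$. Let $U$ consist of the accepted items of positive value. Then $\Pr[j\in U]\le1/k$, and Lemma 5 bounds the expected value earned by 80.

The matching upper bound is known (compare [3]); we include a proof for completeness. Let $G$ be the supremum of the expected values obtained with one common threshold, and let $g(y)=\mathbf E\,r(\{j:X_j\ge y\})$. Then $\mathrm{OPT}=\int_0^\infty g$ and $g(y)\le\min\{k,G/y\}$. By Markov's inequality, no item meets the threshold $y_0=2\,\mathrm{OPT}$ with probability at least $1/2$. By independence,
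$$G\ge\frac12\sum_j\mathbf E\big[X_j\mathbf 1\{X_j\ge y_0\}\big]\ge\frac12\int_{y_0}^\infty g.$$
Splitting the integral at $\mathrm{OPT}/(4k)$ and $y_0$ gives $\mathrm{OPT}\le\mathrm{OPT}/4+G\ln(8k)+2G$. ∎

## 5 Conclusion

Decentralized bidding is free for one slot, but on a page of rank $k$ it can require about $\sqrt{k/\ln k}$ times as much traffic. A short shared signal reduces this factor to $O(\log k)$. For every signal size, letting groups of contracts take turns is optimal in the worst case up to a constant factor.

Several questions remain. For slot pages we have determined the order of the optimal fraction only when $T$ is fixed, and such pages may be easier than general matroids when $T$ grows with $k$. Our bidding strategies assume a common price for the slots of a page view, and it would be interesting to allow a separate price for each slot. We have also not studied the cost of computing the distributions defined by (1).

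## References

[1] M. Babaioff, N. Immorlica and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.

[2] S. Chawla, K. Goldner, A. R. Karlin and J. B. Miller. Non-adaptive matroid prophet inequalities. *SAGT*, 2024.

[3] S. Chawla, J. D. Hartline, D. L. Malec and B. Sivan. Multi-parameter mechanism design and sequential posted pricing. *STOC*, 2010.

[4] S. Dughmi, D. Kempe and R. Qiang. Alea iacta est: auctions, persuasion, interim rules, and dice. arXiv:1811.11417, 2018.

[5] M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. *SODA*, 2016; arXiv:1508.00142. Journal version in *SIAM Journal on Computing*, 2021.

[6] A. Ghosh, P. McAfee, K. Papineni and S. Vassilvitskii. Bidding for representative allocations for display advertising. arXiv:0910.0880, 2009.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

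[8] T. Jiang. On the cost of non-adaptivity in matroid prophet inequalities. arXiv:2607.02766, 2026.

[9] T. Jiang. Optimal non-adaptive prophet inequalities for laminar matroids. arXiv:2612.10729, 2026.

[10] R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. *STOC*, 2012.

[11] A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences* 72, 1975.

## Appendix

### A Slot pages with a fixed number of signal values

**Proposition 5.** *For each fixed $T$, the optimal fraction over slot pages with at most $k$ slots is $\Theta_T\big((\ln k/k)^{1/(2T)}\big)$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, let $k$ be large, and put
$$L=\lceil\ln k\rceil,\qquad K=T+1,\qquad q=\lfloor(k/2L)^{1/T}\rfloor\ge2.$$
Take layers $0,\dots,T$, where layer $i$ has $n_i=Lq^i$ classes of $K$ contracts. Each class has its own slot, so there are at most $2n_T\le k$ slots. A contract fits the slot of its class and every slot of a lower layer. Use the allocation (5), and suppose that (6) holds with $\gamma^2\ge16TK^2/q$.

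Say that $\sigma$ *serves* $j$ if $w_j^\sigma\ge\gamma/K$. By (6), every contract is served by some value. Since $K>T$, every class has two contracts served by the same value. So for each layer $i$ there is a value $\sigma_i$ that serves two contracts in each of at least $n_i/T$ classes.

Let $i\ge1$ and condition on $\sigma_i$. The expected number of classes of layer $i$ with at least two members in $R(i)$ is at least $n_i\gamma^2/(TK^2)\ge16n_{i-1}$. The lower layers have $f<2n_{i-1}$ slots. By the Chernoff bound, with probability at least $1-k^{-2}$ there are $f$ such classes.

Two members from each of these classes form an independent set of $2f$ contracts. Together they fit only $2f$ slots, which include all slots of the lower layers. They therefore span every contract in the lower layers. Each such contract then has $w_j^{\sigma_i}\le k^{-2}<\gamma/K$, so it is not served by $\sigma_i$.

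It follows that $\sigma_0,\dots,\sigma_T$ are distinct, which is impossible. Hence $\gamma<4K\sqrt{T/q}$. ∎

### B Demands and spending limits

In [6], a contract is specified by its demand and its target spend, where the spend on an impression is its price. We show that our impossibility results persist if we require only that each contract receive at least $\gamma$ times its demand, without exceeding its original total spend.

Every hard allocation above has layers $0,\dots,N-1$, for some $N$, and has the form $a_j(p)=x_j\min\{1,(i+1-p)^+\}$ on layer $i$. The proofs use only that such a contract wins with a bid in $(i,i+1]$ with probability at least $\gamma x_j$.

Apply an increasing change of scale to prices and bids, so that price $i$ becomes $p_i=Q^i$, where $Q\ge2$. For $0\le i\le N$, let price $p_i$ have probability $f_i$ proportional to $Q^i$. Give each contract the demand and total spend that it has under $a$. Per page view, a contract $j$ of layer $i$ then has demand at least $x_jf_i$ and total spend at most $2p_if_i$.

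Let $a'$ be an allocation that delivers at least $\gamma$ times this demand within this spend. It buys at most $2f_i/Q$ impressions for $j$ at prices above $p_i$, because of the spending limit. It buys at most $2f_i/Q$ at prices below $p_i$, because no more are available. Hence $a'_j(p_i)\ge\gamma x_j-4/Q$ and $a'_j(p_{i+1})\le2/Q$.

Thus $j$ wins with a bid in $(p_i,p_{i+1}]$ with probability at least $\gamma x_j-6/Q$. For any $\gamma'<\gamma$, this is at least $\gamma'x_j$ for all $j$ once $Q$ is large. The upper bounds of Theorems 1 and 2 and Proposition 5 therefore hold under this weaker requirement as well.
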